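# Harmonic Chains of Unit Tasks at Full Utilization – How the Topology Governs Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-triggered network, a message is a chain of strictly periodic tasks, one for each link of its route. Its degeneracy counts the additional periods it needs to reach its destination. We ask which topologies keep the degeneracy low when the links are completely full. Periods are harmonic throughout.

For unit tasks on a full-duplex tree, utilization at most 1 guarantees a zero-jitter schedule in which each chain waits $2^{O(\log^*\omega)}\log^4 b$ of its own periods in total. Here $\omega$ is the largest number of chains on a link, and $b$ is the largest ratio of consecutive periods. The bound depends neither on the length of the route nor on the number of periods, and no bottleneck link is needed. On an arbitrary topology, it is multiplied by $O((\nu+1)^3)$, where $\nu$ is the length of the longest necklace minor.

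Conversely, every topology carries an instance with unit tasks and two periods in which some chain must wait at least $\nu/72-2$ periods. On ladders, it is NP-hard to distinguish maximum degeneracy 0 from $\nu^{1-\delta}$, for any fixed $\delta>0$. The factor involving $\omega$ and $b$ disappears with two periods, or with an explicit amount of spare capacity. All upper bounds are achieved in polynomial time.

**Highlights**

- Full trees carry harmonic unit chains with almost constant waiting when period ratios are bounded
- Necklace minors determine the worst-case waiting of unit chains with two periods, up to a polynomial
- With different processing times, full utilization can force long waiting even on a line
- Spare capacity restores a latency bound for different processing times

## 1. Introduction

### 1.1. Motivation

Time-triggered networks transmit each periodic message in reserved slots. Without jitter, the slots of one message on one link form an arithmetic progression. Harmonic periods make such progressions easy to pack on a single link. For unit tasks, the link can be filled completely.

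The difficulty lies in coordinating the links. If they are scheduled independently, a message may lose almost a whole period at every hop. Grus, Hanen and Hanzálek [1] optimize this loss with heuristics on instances with up to 100% utilization. Their guarantee for long chains requires a bottleneck, that is, a link used by all chains. The schedule of that link is then copied to the other links.

Lines, trees and rings seldom have such a link, because messages enter and leave everywhere. Copying then fails. The slots released by two departing messages need not form the progression required by an arriving one, so other messages have to move. This paper bounds the total delay that these moves cause to any one message, and shows how it depends on the topology.

### 1.2. Related Work

Periodic scheduling on one resource is strongly NP-hard even with harmonic periods [2]. It is polynomial when processing times and periods are jointly harmonic [3]. A view of harmonic schedules as trees of residue classes is developed in [4].

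Chains on dedicated resources and their degeneracy are studied in [5] and [1], whose model we adopt. For acyclic instances with a bottleneck whose schedule is given, [1] obtains maximum degeneracy at most $\eta\,(p^{\max}/p^{\min})(\mathrm{OPT}+1)$. Here $\eta$ is the largest ratio between the lengths of two paths with common ends.

More is known when jitter is allowed. Building on [6], Andrews et al. [7] obtain latency of the order of route length plus period in every network, provided that utilization is bounded away from 1. Peis, Stiller and Wiese [8] analyze template and priority policies for periodic packets. Li et al. [9] schedule unit packets with power-of-two periods on a line at full utilization, without any waiting. In their schedules, each occurrence chooses its own slot within its period, so the tasks are not strictly periodic. They name trees and cycles as future work.

On a line, our problem resembles buddy memory allocation, with links in the role of time steps. There, a constant amortized number of relocations per request suffices [10]. This does not bound the relocations suffered by one item. We know of no earlier bound of the kind proved here for zero jitter, several periods and full utilization without a bottleneck.

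We borrow several ideas. Packing small items into larger ones comes from storage allocation [11]. The allocation rule in Lemma 4 is the Kraft–Chaitin rule [12]. The iterated-logarithm recursion is in the spirit of [13], and heavy paths are from [14]. Equitable colorings follow from total unimodularity [15, 16], which is also used in [9]. Necklace minors were studied by Bougeret, Jansen and Sau [17] in connection with kernelization.

### 1.3. Outline and Contributions

Section 2 defines the problem. Sections 3 and 4 treat rooted trees, first at full utilization and then with spare capacity. Section 5 extends the results to all topologies and proves the converse. Section 6 lists what remains open.

For harmonic periods and zero jitter, the contributions are:

- **Full utilization.** For unit tasks, every chain waits at most $2^{O(\log^*\omega)}\log^4 b$ periods on a tree, and $O((\nu+1)^3)$ times as long on any topology (Theorems 1 and 3).
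- **A converse for every topology.** Unit tasks with two periods can force $\nu/72-2$ periods of waiting. For such instances, a class of topologies has bounded waiting exactly when $\nu$ is bounded on it (Theorem 4 and Corollary 2).
- **Different processing times.** The first result fails on a line with processing times 1 and 2 (Property 2). With enough spare capacity, the latency on a tree is at most three periods plus the largest processing time per hop (Theorem 2 and Corollary 1).

## 2. Periodic Chains on a Network

### 2.1. Problem Description

**Definition 1 (Network and chains).** The topology is a connected simple graph $G=(V,E)$. Each edge provides two *links*, one in each direction, and each link is a resource. Chain $k$ follows a simple path of $n^k$ links and has one task on each of them. All its tasks have the same integer processing time $p^k$ and the same period $T^k$. We write $p=\max_k p^k$. The tasks are *unit* if $p=1$.

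**Definition 2 (Periods and utilization).** The periods belong to a set of integers $\tau(1)<\dots<\tau(\rho)$ with integer ratios $b_l=\tau(l)/\tau(l-1)$. Let $w=\tau(1)$ and $b=\max\{2,b_2,\dots,b_\rho\}$. The utilization of a link is the sum of $p^k/T^k$ over its chains, and $U$ is the largest utilization of a link. The *congestion* $\omega$ is the largest number of chains on a link.

**Definition 3 (Feasible schedule).** A schedule gives task $i$ of chain $k$ an integer start time $t_i^k$. The task occupies its link during $[t_i^k,t_i^k+p^k)+T^k\mathbb Z$. The schedule is feasible if $t_{i+1}^k\ge t_i^k+p^k$ for all consecutive tasks, and no two tasks on a link overlap.

Adding a multiple of $T^k$ to a start time does not change the occupied times. Negative start times are therefore harmless.

**Definition 4 (Objectives).** The latency and the degeneracy of chain $k$ are

$$S^k=t_{n^k}^k+p^k-t_1^k,\qquad D^k=\lceil S^k/T^k\rceil-1 .$$

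We write $D_{\max}=\max_k D^k$. The *baseline* of the chain is $D_0^k=\lceil n^kp^k/T^k\rceil-1$, and its *excess* is $D^k-D_0^k$.

The baseline is the degeneracy of a chain that never waits. A bound on every excess is thus also an additive approximation guarantee for $D_{\max}$.

**Definition 5 (Necklace number [17]).** A *necklace* of length $t$ consists of disjoint connected vertex sets $V_0,\dots,V_t$, with at least two edges between $V_{i-1}$ and $V_i$ for each $i$. The necklace number $\nu$ of $G$ is the largest such $t$.

Trees have $\nu=0$, rings have $\nu=1$, and a ladder with $t+1$ rungs has $\nu=t$. Logarithms are binary. The iterated logarithm $\log^*\omega$ is taken to be at least 1.

### 2.2. Structural Properties

We first study traffic that flows in one direction along a rooted tree. In this setting, a *path* is a nonempty sequence of links, each a child of the previous one. A *stream* $x$ is a path with a period $T^x$ and a processing time $p^x$.

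**Definition 6 (Delay-free schedule).** A delay-free schedule assigns an integer $\sigma(x,e)$ to each stream $x$ and each link $e$ of $x$, so that:

- $\sigma(x,e)$ does not decrease as $e$ moves down $x$;
- on each link $e$, the sets $[\sigma(x,e),\sigma(x,e)+p^x)+T^x\mathbb Z$ are pairwise disjoint.

The *waiting* of $x$ is the total increase of $\sigma(x,\cdot)$.

Link offsets, as in [1], restore the transmission delays.

**Lemma 1.** Suppose that all chains run down a rooted tree, or that all run up. If their streams have a delay-free schedule in which stream $k$ waits at most $W^k$, then there is a feasible schedule with $S^k\le n^kp+W^k$.

*Proof.* Let $d(e)$ be the depth of link $e$. Start the task of chain $k$ on $e$ at

$$\sigma(k,e)+p\,d(e)\quad\text{(downward traffic)},\qquad -\sigma(k,e)-p^k-p\,d(e)\quad\text{(upward traffic)}.$$

The first formula shifts all tasks on a link equally, and the second also reflects time. Neither creates an overlap. Two consecutive start times differ by $p$ plus the increase of $\sigma$ between the two links. ∎

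## 3. Rooted Trees at Full Utilization

We pack streams with long periods into artificial streams with a shorter period, called *carriers*, and schedule the carriers recursively. No capacity may be wasted, so a stream sometimes has to change its carrier.

Each change costs less than one period. The stream also inherits the waiting of every carrier it uses. The recursion stays under control if the number of carriers per stream is well below the ratio of the two periods. The next subsection provides this.

### 3.1. Bundles and Laminar Families

*Cutting* a path means partitioning its links into subpaths, called *pieces*. All families of paths may contain repetitions. A family is *laminar* if any two members are link-disjoint or nested. Given colored paths and an integer $B\ge2$, a *bundle* consists of $B$ pieces with the same links and the same color.

The first lemma reduces a large tree to small ones.

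**Lemma 2.** Consider paths of congestion at most $\omega$ in a rooted tree. Each path can be cut into at most four pieces, and the pieces can be distributed among subtrees, called *regions*, with the following properties.

1. A region arises from a rooted tree with at most $2\omega+1$ links by subdividing each link into a path, called a *segment*. Each piece of the region is a union of its segments.
2. Any two regions are link-disjoint, or one lies within a segment of the other.

*Proof.* We proceed recursively on *domains*. A tree domain is a link together with all links below it, and a path domain is a path. We start with the tree domains of the links at the root. Each domain holds the pieces that lie in it and do not yet belong to a region. A piece is *anchored* if it contains the top link of its domain or, in a path domain, the bottom link.

A domain without pieces is dropped. If no piece is anchored, we remove the top link and continue with the remaining path or subtrees. Otherwise, we create a region and put the anchored pieces into it, uncut.

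- In a tree domain, the region is the union of the at most $\omega$ anchored pieces. We mark their ends and the branching vertices of the union.
- In a path domain, the region is the whole domain. We mark its ends and the ends of the at most $2\omega$ anchored pieces. Each of these pieces adds at most one interior mark.

In both cases, the marks divide the region into at most $2\omega+1$ segments. The segments become new path domains, and the subtrees hanging from the region become new tree domains.

Now consider a piece that is not anchored. If it avoids the region, it passes unchanged to a hanging subtree. Otherwise, its intersection with the region is an upper part of it. We cut off the rest, which is empty or anchored in a hanging subtree.

If the upper part lies within one segment, it passes to that segment. If not, we cut it at its first and last marked vertices. The middle part joins the region, and the outer parts are anchored in their segments. Empty parts are ignored.

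Anchored pieces are never cut again. A path therefore yields at most one piece by leaving a region, and at most three more from its upper part. Each new domain has fewer pieces or fewer links than its parent, so the recursion ends. Both properties hold by construction. ∎

On a small tree, bundles absorb most of the congestion.

**Lemma 3.** Consider paths with $q$ colors in a rooted tree with $m$ links. Each path can be cut into at most two pieces that belong to bundles and at most two *leftover* pieces. The leftover pieces have congestion at most $qB\log(m+1)$.

*Proof.* Choose a vertex $v$ whose removal leaves components with at most half of the vertices each. Cut every path through $v$ at $v$, into at most two *arms*.

Scan the links in order of decreasing distance from $v$. While the current link $e$ is used by $B$ arms of one color that have not yet been bundled, bundle their parts between $e$ and $v$, including $e$. These parts are identical. The rest of each such arm is left over, as is every arm that is never bundled.

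The leftover pieces on $e$ come from arms that were still unbundled when the scan of $e$ ended. There are fewer than $B$ of them per color.

Treat the paths that avoid $v$ recursively, in the components. Each link takes part in at most $\log(m+1)$ levels of this recursion. ∎

**Property 1.** Consider paths with $q$ colors and congestion at most $\omega$ in a rooted tree. In polynomial time, each path can be cut into at most $2^{O(\log^*\omega)}\log^2(qB)$ pieces, so that the pieces split into bundles and one laminar family.

*Proof.* We first reduce the claim to a single region. We then give two ways to treat a region and combine them.

Fix $q$ and $B$, and let $f(\omega)$ be the number of pieces per path that suffices at congestion $\omega$. Apply Lemma 2. Regard each region as a separate instance on the tree whose $m\le2\omega+1$ links are its segments.

Suppose that each region is split into bundles and a laminar family. Then the union of these families is laminar. Indeed, for two nested regions, a piece of the outer one either contains or avoids the segment that holds the inner one.

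The first way uses no bundles. Partition the tree into heavy paths by continuing each link into a child link with the most descendants. Entering any other child at least halves the number of links in the current subtree. Hence a path meets at most $\log m+1$ heavy paths.

Number the links of each heavy path consecutively. Every interval of it is a disjoint union of at most $2(\log m+1)$ dyadic intervals, and these intervals form a laminar family. Therefore

$$f(\omega)\le 8\,(\log(2\omega+1)+1)^2. \tag{1}$$

The second way applies Lemma 3 and recurses on the leftover pieces. It gives

$$f(\omega)\le4\,(2+2f(\omega'))\le16f(\omega'), \tag{2}$$

where

$$\omega'=\lfloor qB\log(2\omega+2)\rfloor\le\max\{(qB)^2,\ \log^2(2\omega+2)\}.$$

Use (2) as long as the congestion exceeds $\max\{64,(qB)^2\}$. Each use decreases it. Above an absolute constant, two uses bring it from $\omega$ to at most $\max\{(qB)^2,\log\omega\}$. Thus $O(\log^*\omega)$ uses suffice, after which (1) is $O(\log^2(qB))$.

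Each step takes polynomial time. The congestion never increases, so the number of pieces is always at most $\omega$ times the number of links. ∎

### 3.2. Carriers

Fix indices $a<c$, and put $B=\tau(c)/\tau(a)$. A *carrier* is a unit stream of period $\tau(a)$. Number its occurrences by the integers. A *seat of period* $\tau(l)$ is a residue class of these numbers modulo $\tau(l)/\tau(a)$. Each seat of period $\tau(l-1)$ splits into $b_l$ seats of period $\tau(l)$.

**Lemma 4.** Consider unit streams with periods in $\{\tau(a+1),\dots,\tau(c)\}$, colored by period, and let $u(e)$ be their utilization of link $e$. Suppose that they are cut into bundles and a laminar family. Then there are carriers with the following properties.

1. Exactly $\lceil\tau(a)u(e)\rceil$ carriers use link $e$.
2. Each piece has a seat of its own period in a carrier that contains it.
3. Pieces that share a link and a carrier have disjoint seats.

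*Proof.* A bundle of period $T$ completely fills $B\tau(a)/T$ carriers on its path. This number is an integer.

Process the laminar pieces in order of nonincreasing length. On each link, we keep the unused occurrences of the carriers partitioned into seats, called *holes*. We maintain the following invariant. For $a<l\le c$, there are at most $b_l-1$ holes of period $\tau(l)$, and there are no other holes.

Let the current piece have period $\tau(l)$. Every earlier piece that meets it contains it. Hence all its links have the same carriers and the same holes, and we can treat them alike.

Choose a hole of the largest period $\tau(i)\le\tau(l)$. If none exists, open a new carrier on the path of the piece and regard it as a hole with $i=a$. While the chosen seat has a period below $\tau(l)$, split it, choose one part, and keep the other parts as holes. Give the final seat to the piece.

There were no holes of periods $\tau(i+1),\dots,\tau(l)$ before this step, so the invariant is preserved. Measured in carriers, the unused capacity on a link is at most

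$$\sum_{l=a+1}^{c}(b_l-1)\frac{\tau(a)}{\tau(l)}=1-\frac{\tau(a)}{\tau(c)}<1 .$$

The number of carriers on $e$ is thus an integer in $[\tau(a)u(e),\,\tau(a)u(e)+1)$. ∎

### 3.3. The Waiting Bound

**Theorem 1.** Consider unit streams with harmonic periods and $U\le1$ in a rooted tree. In polynomial time, we can compute a delay-free schedule in which every stream $x$ waits at most $gT^x$, where $g$ is an integer with

$$g=2^{O(\log^*\omega)}\log^4 b .$$

*Proof.* We group the periods into bands. We replace the streams of the last band by carriers, solve the smaller instance, and then bound the inherited waiting.

*Bands.* By Property 1, there is $A=2^{O(\log^*\omega)}$, with $A\ge1$, such that $A\log^2B$ pieces per path suffice whenever $q\le B$. Choose an integer $P=O(A^2\log^2b)$ with

$$A\log^2(2bP)\le P .$$

Such a $P$ exists: for $P=\lceil CA^2\log^2b\rceil$, we have $\log(2bP)=O(1+\log C+\log A)\log b$, so a large constant $C$ works.

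Put $a_0=1$. While $a_i<\rho$, let $a_{i+1}$ be the least index with $\tau(a_{i+1})\ge2P\tau(a_i)$. If there is no such index, put $a_{i+1}=\rho$ and call this last band *short*. In both cases $\tau(a_{i+1})/\tau(a_i)\le2bP$.

We prove two bounds by induction on $i$. They concern all instances with periods at most $\tau(a_i)$, utilization at most 1 and congestion at most $\omega$.

- Every stream $x$ waits at most $(P+P^2)T^x$.
- Unless $a_i$ ends a short band, every stream of period $\tau(a_i)$ waits at most $2P\tau(a_i)$.

*Base case.* All periods equal $w$, and each link has at most $w$ streams. Color the streams greedily, in order of increasing depth of their top links. An earlier stream that meets the current one contains its top link, so the colors $0,\dots,w-1$ suffice. Let $\sigma$ be the color. No stream waits.

*Inductive step.* Put $a=a_i$ and $c=a_{i+1}$. Apply Property 1 to the streams with periods above $\tau(a)$, colored by period, with $B=\tau(c)/\tau(a)$. There are at most $\log B$ colors, so each stream has at most $P$ pieces. Replace these streams by the carriers of Lemma 4.

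On each link, the streams with periods at most $\tau(a)$ have a utilization that is a multiple of $1/\tau(a)$. Rounding $u(e)$ up to such a multiple therefore keeps the total at most 1. The congestion does not increase either, because $\lceil\tau(a)u(e)\rceil$ is at most the number of replaced streams on $e$. Schedule the new instance by induction.

A piece whose seat is the class of $s$ in carrier $y$ receives the times $\sigma(y,e)+s\tau(a)$. It uses only occurrences of its carrier, and the seats are disjoint, so there is no overlap.

Now take the pieces of a stream $x$ from top to bottom. Shift each piece by a multiple of $T^x$, so that its first time exceeds the last time of the previous piece by an amount in $[0,T^x)$. Each carrier waits at most $2P\tau(a)$. Hence $x$ waits at most

$$PT^x+2P^2\tau(a).$$

Since $T^x\ge2\tau(a)$, this is at most $(P+P^2)T^x$. If $T^x=\tau(c)\ge2P\tau(a)$, it is at most $2PT^x$. This completes the induction, and we take $g=P+P^2$.

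There are fewer than $\rho$ steps, each with at most $\omega$ streams per link. The holes of one period can be stored as a parent seat and a counter. The running time is therefore polynomial. ∎

Unused periods may be inserted into the harmonic set. Thus $b$ can be replaced by the largest prime factor of the ratios, once their factorizations are known.

### 3.4. Two Processing Times on a Line

Theorem 1 does not extend to different processing times, even when they are harmonic together with the periods.

**Property 2.** Let $n\ge2$, and let $w\ge\max\{n,4\}$ be even. There is a feasible instance on a line of $n$ links, with processing times 1 and 2 and periods $w$ and $2w$, in which all baselines are 0 and every feasible schedule has $D_{\max}\ge(n-6)/4$.

*Proof.* Two unit chains $x$ and $y$ of period $2w$ traverse the whole line. All other chains have one task.

An odd link carries $w-1$ further unit tasks of period $w$. They leave one free residue modulo $w$. The start times of $x$ and $y$ therefore differ by $w$ modulo $2w$.

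An even link carries $w-2$ further unit tasks of period $w$, and one task of length 2 and period $2w$. If the latter starts at $s$, the only free residues modulo $2w$ are $s+w$ and $s+w+1$. The start times of $x$ and $y$ therefore differ by $\pm1$ modulo $2w$.

Each link can be scheduled in this way, so the instance is feasible. However, the difference of the two start times changes by at least $w-1$ at every hop. One of the two chains thus waits at least $(n-1)(w-1)/2$. Its degeneracy is at least $(n-1)(w-1)/(4w)-1\ge(n-6)/4$. ∎

## 4. Rooted Trees with Spare Capacity

Spare capacity allows a simpler construction, which also covers different processing times. Divide time into *rows* of length $w$. A stream of period $\tau(j)$ chooses one of $R_j=\tau(j)/w$ rows and keeps it along its whole path. Within the row, it only slides forward.

The rows are chosen by the following standard fact [15, 16].

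**Lemma 5.** Paths in a rooted tree can be colored with $R$ colors, in polynomial time, so that a link used by $n(e)$ paths has at most $\lceil n(e)/R\rceil$ paths of each color.

*Proof.* If $R$ is at least the number of paths, use distinct colors. Otherwise, note that the link–path incidence matrix $M$ is a network matrix, and hence totally unimodular [16, Chapter 19]. The system

$$0\le z\le1,\qquad\lfloor n(e)/R\rfloor\le(Mz)_e\le\lceil n(e)/R\rceil$$

has the solution $z\equiv1/R$, so it has an integer solution. Use that solution as one color class. At most $(R-1)\lceil n(e)/R\rceil$ paths remain on $e$, and we continue by induction. ∎

**Lemma 6.** Let $L\ge p$ be an integer, and put $L'=L-p+1$. Give each stream $x$ of period $\tau(j)$ a row $r(x)\in\{0,\dots,R_j-1\}$. Let $\lambda_j(e)$ be the largest total processing time of the streams of period $\tau(j)$ that share a row on link $e$. Put $c_j(e)=\lceil\lambda_j(e)/L'\rceil$. If

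$$L\sum_j c_j(e)\le w\quad\text{for every link }e, \tag{3}$$

then there is a delay-free schedule in which every stream waits less than $w$.

*Proof.* We reserve windows of length $L$ for each period. We then order both the windows and the streams by age, which makes every position monotone along a path.

A *page* of type $(j,h)$, with $h\ge1$, is a maximal set of links with $c_j(e)\ge h$ that is connected by the parent–child relation. Order the pages by the depth of their top links, breaking ties by $h$ and then in a fixed way. Link $e$ lies in exactly $\sum_jc_j(e)$ pages. For a page $\Pi$ containing $e$, let $z(\Pi,e)$ count the earlier pages that contain $e$.

Two facts follow from this order.

- The value $z(\Pi,\cdot)$ does not increase from a link of $\Pi$ to a child link in $\Pi$. Indeed, an earlier page that contains the child also contains the parent.
- If $h'<h$, the page of type $(j,h')$ on a link precedes the page of type $(j,h)$ on that link, because it contains it.

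Order the streams by the depth of their top links too, with fixed tie-breaking. For a stream $x$ of period $\tau(j)$, let $\alpha(x,e)$ be the total processing time of the earlier streams on $e$ with the same period and row. This value does not increase down $x$, and it is less than $\lambda_j(e)$. Write

$$\alpha(x,e)=(h-1)L'+o,\qquad0\le o<L'.$$

Then $h\le c_j(e)$. Let $\Pi$ be the page of type $(j,h)$ on $e$, and set

$$\pi(x,e)=z(\Pi,e)L+o,\qquad\sigma(x,e)=(r(x)+1)w-\pi(x,e)-p^x .$$

Since $o+p^x\le L$, the task stays within a window of length $L$ determined by its page. By (3), the windows of different pages are disjoint modulo $w$. Two streams in one page have the same period. If their rows differ, they are disjoint modulo that period. If their rows agree, they are disjoint by the definition of $\alpha$.

Now move from $e$ to the next link of $x$. If $h$ is unchanged, neither $z$ nor $o$ increases. If $h$ drops to $h'$, the page of type $(j,h')$ contains both links, and the two facts show that $z$ drops by at least one. In both cases $\pi$ does not increase. Since $0\le\pi<w$, the waiting is less than $w$. ∎

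**Theorem 2.** Consider streams with harmonic periods in a rooted tree. Suppose that either

- the tasks are unit and $U\le1-\max\{\rho-2,0\}/w$, or
- $U\le1-4\sqrt{\rho p/w}$.

Then a delay-free schedule in which every stream waits less than $w$ can be computed in polynomial time.

*Proof.* Let $U_j(e)$ be the utilization of link $e$ by period $\tau(j)$. We verify (3) in each case.

For unit tasks, take $L=1$ and apply Lemma 5 to each period, with $R_j$ colors. Then $c_j(e)\le\lceil wU_j(e)\rceil$. The number $wU_1(e)$ is an integer, which settles $\rho=1$. For $\rho\ge2$, we get $\sum_jc_j(e)<wU+\rho-1\le w+1$, and (3) follows.

In the second case, put $\delta=\sqrt{\rho p/w}$ and $L'=\lceil p/\delta\rceil$. Then $L=L'+p-1$ satisfies

$$L\le(1+\delta)L',\qquad L\le(1+\delta)p/\delta .$$

For each period, repeatedly form a group from the longest remaining stream, measured by processing time, and all streams within a factor $1+\delta$ of it. The largest processing times of the groups decrease geometrically, so their sum is at most $(1+\delta)p/\delta$.

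Apply Lemma 5 to each group, with $R_j$ colors. A row receives at most one stream more than its average share of each group. Therefore

$$\lambda_j(e)\le(1+\delta)\bigl(wU_j(e)+p/\delta\bigr).$$

Using $Lc_j(e)\le(1+\delta)\lambda_j(e)+L$ and $\rho p/\delta=\delta w$, we obtain

$$L\sum_jc_j(e)\le(1+\delta)^2w\,(U+2\delta)\le(1+\delta)^2(1-2\delta)\,w\le w .$$

The construction of Lemma 6 is polynomial, since only pages with $h\le\omega$ exist. ∎

## 5. Arbitrary Topologies

### 5.1. Upper Bound

We reduce a general topology to rooted trees by a depth-first search. The next lemma shows that a route can leave the search tree many times only if a long necklace exists.

**Lemma 7.** Let $F$ be any depth-first search tree of $G$. Every simple path of $G$ has at most $4\nu(\nu+1)^2$ edges outside $F$.

*Proof.* We pass to a minor in which the given path has many disjoint chords, and then find a necklace among them. Parallel edges are kept. A necklace in the minor gives one in $G$.

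Let $Q$ be a simple path with $s\ge1$ edges outside $F$. Each of these edges joins a vertex to one of its ancestors. Contract the edges of $Q$ that lie in $F$. Now $Q$ has $s$ edges, and each still joins a vertex to an ancestor.

A vertex of least depth on $Q$ is an ancestor of all its other vertices, since $Q$ could leave its subtree only through a higher vertex. Delete everything outside this subtree. Contract every remaining vertex outside $Q$ into its parent. Then $F$ becomes a tree on the vertices of $Q$ that shares no edge with $Q$.

Every edge of $Q$ has an end that is not a leaf of $F$. Hence $F$ has at least $s/2$ inner vertices. Let each of them choose an edge to a child. The edges chosen at depths of one parity are pairwise disjoint. We obtain at least $s/4$ chords of $Q$ with distinct ends, which we regard as intervals on $Q$.

Suppose that $t$ of these intervals are pairwise disjoint. Remove the first edge of $Q$ in each of them. This splits $Q$ into $t+1$ subpaths, and consecutive subpaths are joined by a removed edge and by a chord. Thus $t\le\nu$. Intervals with at most $\nu$ pairwise disjoint members can all be met by $\nu$ vertices.

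Consider the intervals through one vertex. All their left ends precede all their right ends. Sort them by their left ends. If $t+1$ of them have monotone right ends, they are the rungs of a ladder, whose sides are two disjoint subpaths of $Q$. The ladder contains a necklace of length $t$, so $t\le\nu$.

By the Erdős–Szekeres theorem [18], a sequence of distinct numbers without a monotone subsequence of $\nu+2$ terms has at most $(\nu+1)^2$ terms. Therefore $s/4\le\nu(\nu+1)^2$. ∎

**Theorem 3.** Consider chains with harmonic periods on a topology $G$, and put

$$\kappa=1+\min\{4\nu(\nu+1)^2,\ |E|-|V|+1\}.$$

In each of the following cases, we can compute in polynomial time a feasible schedule in which every chain satisfies

$$S^k\le n^kp+(3\kappa-2)T^k+2\kappa W^k .$$

- **(a)** The tasks are unit and $U\le1$. Here $W^k=gT^k$, with $g$ as in Theorem 1.
- **(b)** The tasks are unit and $U\le1-\max\{\rho-2,0\}/w$. Here $W^k=w$.
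- **(c)** $U\le1-4\sqrt{\rho p/w}$. Here $W^k=w$.

*Proof.* Take a depth-first search tree $F$. Partition the links into the upward links of $F$, the downward links of $F$, and the remaining single links. Each class is a rooted tree with one direction of traffic.

By Lemma 7, and since only $|E|-|V|+1$ edges lie outside $F$, a route uses at most $\kappa-1$ links outside $F$. The rest of it consists of at most $\kappa$ paths of $F$, each of which first ascends and then descends. The route thus splits into at most $3\kappa-1$ parts, of which at most $2\kappa$ lie in $F$.

Regard the parts as separate chains. Schedule each class by Theorem 1 or Theorem 2, followed by Lemma 1. A part in $F$ adds at most $W^k$ to the allowance of $p$ per link, and a single link adds nothing.

Finally, postpone the parts of each chain by multiples of $T^k$, as in [1], so that each begins less than $T^k$ after the previous one ends and not before it ends. There are at most $3\kappa-2$ such gaps. ∎

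For a tree, $\kappa=1$. For a ring with trees attached, $\kappa=2$. The algorithm never needs to compute $\nu$.

**Corollary 1.** Let $G$ be a tree. In case (a), every excess is at most $2g+1$. In case (b), every excess is at most 3. In case (c), every chain has $S^k\le n^kp+3T^k$.

*Proof.* Put $\kappa=1$ in Theorem 3 and use $w\le T^k$. ∎

### 5.2. Lower Bound and Hardness

A necklace offers two alternative links at each stage. Any two chains can be sent through one of them while the others bypass it. We use this to encode graph coloring.

**Lemma 8.** Let $\Gamma$ be a graph with $N$ vertices and $m\ge1$ edges, and let a necklace of length $\nu\ge m$ in $G$ be given. In polynomial time, we can construct a feasible instance on $G$ with unit tasks, periods $w$ and $3w$, and all baselines 0, such that:

- if $\Gamma$ is 3-colorable, some feasible schedule has $D_{\max}=0$;
- otherwise, every feasible schedule has $D_{\max}\ge\lfloor\nu/m\rfloor/(3N)-1$.

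*Proof.* Let $e_i$ and $e_i'$ be two links from $V_{i-1}$ to $V_i$, called *stage* $i$. Use the first $m\lfloor\nu/m\rfloor$ stages, divided into *rounds* of $m$ consecutive stages. In each round, label the stages with the $m$ edges of $\Gamma$. Put

$$\Delta=(N+1)|V|,\qquad w=(\nu+1)\Delta .$$

Each vertex $u\in\{1,\dots,N\}$ of $\Gamma$ gives a *long* chain of period $3w$. At stage $i$, it uses $e_i$ if $u$ is an end of the label, and $e_i'$ otherwise. Between stages, it follows a simple path inside $V_i$. On each link $e_i$, add $w-1$ one-task chains of period $w$.

Every link can be scheduled on its own, so the instance is feasible. Every route has fewer than $w$ links, so all baselines are 0.

Suppose that $\Gamma$ has a proper coloring $\chi$ with values in $\{0,1,2\}$. Give the $j$-th link after stage $i$ on the route of $u$ the offset $i\Delta+j(N+1)+u$, where $j=0$ denotes the stage link. As an exception, give $e_i$ the offset $i\Delta$. Start each task at its offset plus $\chi(u)w$.

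The offsets lie in $[0,w)$ and increase along each route. On a link other than the $e_i$, different chains have different offsets modulo $N+1$, so they do not collide. On $e_i$, the two long chains use the same residue modulo $w$ and different residues modulo $3w$. The one-task chains take the other $w-1$ residues. Every latency is at most $w$, so $D_{\max}=0$.

Conversely, take any feasible schedule, and let $t_u(i)$ be the start time of chain $u$ at stage $i$. The one-task chains leave a single free residue modulo $w$ on $e_i$. Hence, if stage $i$ has label $uv$,

$$t_u(i)-t_v(i)\equiv\pm w\pmod{3w}. \tag{4}$$

Consider a round with first stage $i_0$ and last stage $i_1$. Suppose that $\sum_u\bigl(t_u(i_1)-t_u(i_0)\bigr)<w$. Then some residue $z$ modulo $w$ occurs in none of the intervals $(t_u(i_0),t_u(i_1)]$. For each $u$, the value $\lfloor(t_u(i)-z)/w\rfloor$ is thus constant during the round. By (4), these values modulo 3 form a proper coloring of $\Gamma$.

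If $\Gamma$ is not 3-colorable, every round therefore contributes at least $w$ to the sum of the latencies. Some long chain then has latency at least $\lfloor\nu/m\rfloor w/N$, which gives the bound. ∎

**Theorem 4.** Consider feasible instances with unit tasks, two periods $w$ and $3w$, and all baselines 0.

1. Every topology has such an instance in which all feasible schedules satisfy $D_{\max}\ge\nu/72-2$.
2. For every fixed $\delta\in(0,1)$, it is NP-hard to distinguish optimal value $D_{\max}=0$ from optimal value $D_{\max}\ge\nu^{1-\delta}$, even on ladders.

*Proof.* The first claim is trivial for $\nu<6$. Otherwise, apply Lemma 8 with $\Gamma=K_4$, and note that $\lfloor\nu/6\rfloor/12-1\ge\nu/72-2$.

For the second claim, reduce from 3-colorability, which is NP-complete [19]. Use a ladder with $\nu+1$ rungs, where $\nu$ is polynomial in $Nm$ and $\nu^\delta\ge9Nm$. If $\Gamma$ is not 3-colorable, Lemma 8 gives

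$$D_{\max}\ge\frac{\nu}{3Nm}-2\ge\nu^{1-\delta}.$$

Otherwise, the optimum is 0. ∎

The two bounds together classify the topologies.

**Corollary 2.** Consider unit tasks with at most two harmonic periods and $U\le1$. Let $X(G)$ be the least number such that every such instance on $G$ has a feasible schedule with all excesses at most $X(G)$. Then

$$\nu/72-2\le X(G)\le20(\nu+1)^3 .$$

In particular, $X$ is bounded on a class of topologies if and only if the necklace number is bounded on it. With any number of harmonic periods, all excesses can be kept at most $20(\nu+1)^3g$.

*Proof.* The lower bound is Theorem 4. With at most two periods, case (b) of Theorem 3 needs only $U\le1$, and it bounds every excess by $5\kappa$. In general, case (a) bounds every excess by $5\kappa g$. Finally, $\kappa\le4(\nu+1)^3$. ∎

## 6. Conclusion

For harmonic unit chains, a bottleneck is not needed to combine zero jitter, full utilization and low degeneracy. When the period ratios are bounded, the necklace number determines the worst-case excess up to a polynomial and a factor $2^{O(\log^*\omega)}$. With different processing times, long waiting can be unavoidable even on a line, and spare capacity is one way to prevent it.

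Three questions remain open. We do not know whether $g$ can be replaced by an absolute constant when there are three or more periods and no spare capacity. The true dependence on the necklace number lies between linear and cubic. The spare capacity required in case (c) of Theorem 3 may not be the least possible.

The constants hidden in $g$ are large, so Theorem 2 is the better candidate for implementation. As in [1], queue limits and frame isolation are not modeled.

## List of Main Symbols

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $n^k$ | number of tasks of chain $k$ | $p^k,\ p$ | processing time, its maximum |
| $T^k$ | period of chain $k$ | $\tau(l)$ | $l$-th harmonic period |
| $w$ | least period | $\rho$ | number of periods |
| $b$ | largest period ratio | $U$ | utilization |
| $\omega$ | congestion | $\nu$ | necklace number |
| $S^k$ | latency | $D^k,\ D_0^k$ | degeneracy, baseline |
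| $\sigma$ | delay-free schedule | $g$ | waiting factor of Theorem 1 |
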